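\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\lt}{{\mathcal L^2}}
\newcommand{\hk}{{\mathcal H(K)}}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\Id}{\mathbf I}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Consistency for Change Point Estimation\\
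in Functional Regression Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Kumar, Xu, Cho and Wang:
Functional Regression Binary Segmentation (FRBS) recovers the number and the
locations of the changes in a slope function from heavy-tailed, strongly mixing
data. The proof rests on one inequality for the residual sum of squares of an
interval, and it needs no convergence rate for the slope estimator. The only
result on mixing that we quote without proof is Davydov's covariance inequality.
The argument also removes the logarithmic factor from the localization rate and
widens the range of admissible thresholds.
\end{abstract}

\section{Introduction}

Functional data analysis deals with observations that are curves, and one of its
basic models regresses a scalar on a curve. When the slope function lies in a
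reproducing kernel Hilbert space (RKHS), penalized least squares predicts at the
minimax rate \citep{cai2012}. For data collected over time, however, the slope
need not stay fixed.

\citet{kumar2024} study observations $\{(y_j,X_j)\}_{j=1}^n$ that satisfy
\begin{equation}\label{eq:model}
y_j=\lb\beta_j^*,X_j\rb_\lt+\eps_j,\qquad 1\le j\le n,
\end{equation}
where, for unknown integers $0=\eta_0<\eta_1<\dots<\eta_\K<\eta_{\K+1}=n$ with
$\K\ge1$,
\begin{equation}\label{eq:changes}
\beta_j^*\ne\beta_{j+1}^*\quad\Longleftrightarrow\quad j\in\{\eta_1,\dots,\eta_\K\}.
\end{equation}
They introduce the FRBS algorithm, which applies the narrowest-over-threshold rule
of \citet{baranowski2019} to the seeded intervals of \citet{kovacs2023}. Their
main theorem, Theorem~1, says that FRBS finds $\K$ and localizes all the change
points simultaneously.\footnote{Numbering and comparisons refer to the arXiv
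version of May 2024.} Its proof runs through more than twenty lemmas. Most of them
serve to bound the error of the slope estimator in a scale of operator-weighted
norms. These bounds are then inserted into two long expansions, one for detection
and one for localization.

FRBS sees the data only through residual sums of squares, so we estimate these
directly. We show that the residual sum of squares of an interval is close to the
sum of the squared errors plus the variation of the true slope over that interval.
Detection, localization and termination each follow from this in a few lines.

The ingredients have precedents. \citet{qian2023} and \citet{qian2024} also
analyze change point methods by comparing fitted losses with population
counterparts. Our final induction is the usual one for binary segmentation
\citep{fryzlewicz2014,baranowski2019,kumar2024}. Normalizing by the regularized
covariance operator is standard for ridge regression
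\citep{caponnetto2007,hsu2014}, and \citet{kumar2024} already bound moments one
coordinate at a time. \citet{oliveira2016} stresses that least squares needs only
a lower bound on the sample covariance, and \citet{ziemann2023} obtain such bounds
by blocking for $\beta$-mixing data. Using several blocks to reduce a failure
probability is a familiar device; see \citet{hsu2016}. The maximal inequality that
we use, and the method of its proof, are Rio's \citep{rio1995,rio2017}.

\subsection{List of contributions}

\begin{itemize}
\item We prove Theorem~1 of \citet{kumar2024} for the same algorithm, allowing
sixth moments, polynomial mixing rates and a diverging number of change points.
The proof consists of one proposition, three lemmas and an induction.

\item The original proof passes from $O_{\mathbb P}$ bounds on one interval to all
the seeded intervals by a union bound. When the number of intervals diverges, such
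a step needs tail estimates. We obtain them from second moments alone. For the
sample covariance, it is enough that one of two separated blocks behaves well, and
this squares the failure probability.

\item The result is slightly stronger than the original. No logarithm appears in
the localization rate, and smaller thresholds are allowed.
\end{itemize}

\subsection{Basics of RKHS}

Let $\lt$ be the space of square-integrable functions on a compact set, and let
$K$ be a bounded kernel with integral operator $L_K$ and RKHS $\hk$. Inner
products and norms without a subscript are those of $\hk$. Write $\Sigma$ for the
covariance function of the centered, stationary covariates, and put
$\Sigma[f,f]=\E\lb X_1,f\rb_\lt^2$. Define
\[
Z_j=L_K(X_j)\in\hk,\qquad T=\E[Z_1\otimes Z_1],
\]
where $(Z\otimes Z)h=\lb Z,h\rb Z$. For $h\in\hk$ we have
$\lb Z_j,h\rb=\lb X_j,h\rb_\lt$ and $\lb h,Th\rb=\Sigma[h,h]$. Hence
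\eqref{eq:model} is a linear regression on $Z_j$ in the separable Hilbert space
$\hk$. The operator $L_K^{1/2}$ maps $(\ker L_K)^\perp$ isometrically onto $\hk$,
so $T$ has the same nonzero eigenvalues
$\mathfrak s_1\ge\mathfrak s_2\ge\cdots$ as the kernel $K^{1/2}\Sigma K^{1/2}$.

\subsection{Notation and organization}

An interval $(s,e]$ is a set of consecutive integers. Its \emph{prefixes} are the
nonempty intervals $(s,t]\subset(s,e]$, and its \emph{suffixes} are the nonempty
intervals $(t,e]\subset(s,e]$. It \emph{contains the change point} $\eta_k$ if
$s<\eta_k<e$. We write $\Id$ for the identity, $\preceq$ for the order on
self-adjoint operators, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and
$\|U\|_p=(\E|U|^p)^{1/p}$ for a real random variable $U$. The letter $C$ denotes a
constant that depends only on the tuning constant $\omega$ and on the constants in
Assumptions~\ref{as:data} and~\ref{as:slope}. Its value may change between
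occurrences.

Section~\ref{sec:method} recalls the algorithm, Section~\ref{sec:theory} states
the results, and Section~\ref{sec:discussion} comments on their scope. The proofs
are in Appendices~\ref{app:thm}--\ref{app:mixing}.

\section{Change point estimation}\label{sec:method}

Everything in this section is from \citet{kumar2024}. Fix $\omega>0$, and let
$\lambda_m=\omega m^{-2r/(2r+1)}$, with $r$ as in Assumption~\ref{as:slope}. For
an interval $I$, set
\[
\RSS_I(\beta)=\sum_{j\in I}\big(y_j-\lb Z_j,\beta\rb\big)^2,\qquad
\widehat\beta_I=\argmin_{\beta\in\hk}
\big\{\RSS_I(\beta)+|I|\lambda_{|I|}\|\beta\|^2\big\}.
\]
The gain from splitting $(s,e]$ at $t$ is
\[
\widehat W_t^{s,e}=\RSS_{(s,e]}(\widehat\beta_{(s,e]})
-\RSS_{(s,t]}(\widehat\beta_{(s,t]})-\RSS_{(t,e]}(\widehat\beta_{(t,e]}).
\]
Let $\Delta=\min_{1\le k\le\K+1}(\eta_k-\eta_{k-1})$ be the minimal spacing.

\begin{definition}[Seeded intervals]
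Let $M=\lceil\log_2(n/\Delta)\rceil+1$. The seeded intervals are the members of
$\J=\J_1\cup\dots\cup\J_M$, where the $k$-th layer is
\[
\J_k=\Big\{\big(\lceil(i-1)n/2^k\rceil,\ \lfloor(i+1)n/2^k\rfloor\big]:
\ 1\le i\le2^k-1\Big\}.
\]
\end{definition}

\begin{definition}[FRBS]
Given a threshold $\tau>0$, call $(s',e']\in\J$ \emph{significant} if
$\max_{s'<t<e'}\widehat W_t^{s',e'}>\tau$. On input $(s,e]$, FRBS stops if no
significant interval is a subset of $(s,e]$. Otherwise it takes a shortest such
interval $(s',e']$, records a maximizer $b$ of $t\mapsto\widehat W_t^{s',e'}$, and
calls itself on $(s,b]$ and on $(b,e]$. Ties are broken arbitrarily.
\end{definition}

The points recorded on input $(0,n]$ are denoted by
$\widehat\eta_1<\dots<\widehat\eta_{\widehat\K}$.

\section{Theoretical properties}\label{sec:theory}

Let $\alpha(k)$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$
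over all $t$, all events $A$ determined by $\{(X_j,\eps_j)\}_{j\le t}$, and all
events $A'$ determined by $\{(X_j,\eps_j)\}_{j\ge t+k}$. The slopes and the change
points may depend on $n$. The constants in the assumptions do not.

\begin{assumption}\label{as:data}
For some constant $c$, the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $\E X_j=0$, $\E\|X_j\|_\lt^2<\infty$, and
$\|\lb X_j,f\rb_\lt\|_6\le c\|\lb X_j,f\rb_\lt\|_2$ for all $f\in\lt$.
\item $\E[\eps_j\mid X_j]=0$ and $\|\eps_j\|_6\le c$.
\item $\{(X_j,\eps_j)\}$ is stationary, and $\sum_{k\ge1}\alpha^{1/3}(k)\le c$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:slope}
For some constants $B$ and $r>1$, the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $\beta_j^*\in\hk$ and $\|\beta_j^*\|\le B$ for all $j$.
\item $\mathfrak s_l\le Bl^{-2r}$ for all $l$.
\end{enumerate}
\end{assumption}

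These conditions follow from Assumptions~1 and~2 of \citet{kumar2024}, with the
constants understood uniformly, as they are in that paper's proofs. In particular,
the bound on $\|\beta_j^*\|$ is not displayed in their Assumption~2, but their
Appendix~F invokes it, with an absolute constant, to control the bias. We do not
need their stronger requirements $\sum_kk^{1/3}\alpha^{1/3}(k)<\infty$ and
$\mathfrak s_l\asymp l^{-2r}$.

Define the change sizes by
$\kappa_k^2=\Sigma[\beta^*_{\eta_k}-\beta^*_{\eta_{k+1}},
\beta^*_{\eta_k}-\beta^*_{\eta_{k+1}}]$, and let
$\kappa=\min_{1\le k\le\K}\kappa_k$. Throughout,
\[
\gamma=\frac1{2r+1}<\frac13,\qquad
\Lambda=\frac n\Delta\,\Delta^{\gamma}\ \ge\ n^\gamma .
\]

\begin{assumption}\label{as:snr}
$\kappa^2\Delta/\Lambda\to\infty$ as $n\to\infty$.
\end{assumption}

This follows from Assumption~3 of \citet{kumar2024}, which includes the same
condition with $\Lambda$ replaced by the larger quantity
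$(n/\Delta)n^\gamma\log^{1+2\xi}(n)$, for some $\xi>0$.

\subsection{Consistency of the FRBS estimator}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:snr} hold in the model
\eqref{eq:model}--\eqref{eq:changes}. Fix $\omega>0$, and let the threshold satisfy
\begin{equation}\label{eq:tau}
\tau/\Lambda\to\infty,\qquad\tau\le\kappa^2\Delta/20 .
\end{equation}
Then, for every sequence $a_n\to\infty$,
\[
\mathbb P\Big(\widehat\K=\K;\ \max_{1\le k\le\K}\kappa_k^2|\widehat\eta_k-\eta_k|
\le a_n\Lambda\Big)\to1 .
\]
\end{theorem}

\begin{corollary}[Theorem 1 of \citealp{kumar2024}]\label{cor:source}
Let Assumptions~\ref{as:data}--\ref{as:snr} hold. Fix $\xi>0$, $\omega>1/2$,
$c_{\tau,1}>32$, $0<c_{\tau,2}<1/20$ and $2<C_1<c_{\tau,1}/16$. If
\[
c_{\tau,1}\Big(\frac n\Delta\Big)n^{1/(2r+1)}\log^{1+2\xi}(n)<\tau<c_{\tau,2}\kappa^2\Delta,
\]
then
\[
\mathbb P\Big(\widehat\K=\K;\ \max_{1\le k\le\K}\kappa_k^2|\widehat\eta_k-\eta_k|
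\le C_1\Big(\frac n\Delta\Big)\Delta^{1/(2r+1)}\log^{1+2\xi}(n)\Big)\to1 .
\]
\end{corollary}

\begin{proof}
Since $n\ge\Delta$, this threshold satisfies \eqref{eq:tau}. Take
$a_n=C_1\log^{1+2\xi}(n)$.
\end{proof}

\subsection{Approximation of the residual sum of squares}

For an interval $I$, let $\beta_I^*=|I|^{-1}\sum_{j\in I}\beta_j^*$, and define
\[
R(I)=\RSS_I(\widehat\beta_I)-\sum_{j\in I}\eps_j^2,\qquad
V(I)=\min_{\beta\in\hk}\sum_{j\in I}\Sigma[\beta_j^*-\beta,\beta_j^*-\beta].
\]
The minimum is attained at $\beta_I^*$. We abbreviate $R((s,e])$ to $R(s,e]$, and
likewise for $V$. The squared errors cancel in the gain, so
\begin{equation}\label{eq:gain}
\widehat W_t^{s,e}=R(s,e]-R(s,t]-R(t,e].
\end{equation}
Let $\F$ consist of the seeded intervals and the true segments
$(\eta_{k-1},\eta_k]$, $1\le k\le\K+1$. Let $\I$ be the set of all prefixes and
suffixes of members of $\F$. Theorem~\ref{thm:main} is a deterministic consequence
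of the next inequality.

\begin{proposition}\label{prop:rss}
Let Assumptions~\ref{as:data} and~\ref{as:slope} hold, let $\Lambda\le\Delta$, and
let $\zeta=\zeta_n$ satisfy $\zeta/\Lambda\to\infty$. With probability tending to
one, every $I\in\I$ that contains at most two change points satisfies
\begin{equation}\label{eq:rss}
\tfrac23V(I)-\zeta\ \le\ R(I)\ \le\ \tfrac43V(I)+\zeta .
\end{equation}
\end{proposition}

\section{Discussion}\label{sec:discussion}

The proof explains the scale $\Lambda$. Fitting an interval $J$ costs its effective
dimension, which is at most of order $|J|^\gamma$, and these costs sum over $\F$ to
at most $C\Lambda$. The condition $r>1$ is what makes two blocks enough in
Lemma~\ref{lem:event}(b). Appendix~\ref{app:thm} uses the fitted slopes only
through \eqref{eq:rss}, so it applies to any fitting method with that property.

\citet{kumar2024} also refine the FRBS estimators and derive limiting distributions
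and confidence intervals. Those further results are not reproved here.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
Since $\kappa^2\le4B^2\mathfrak s_1$, condition \eqref{eq:tau} gives
$\Lambda=o(\Delta)$. Also $\Lambda\to\infty$, so we may assume
$72\le\Lambda\le\Delta$. Set
\[
\zeta=\min\{a_n\Lambda/12,\ \tau/48\},
\]
and work on the event of Proposition~\ref{prop:rss}. The rest of the proof is
deterministic.

If $(s,e]$ contains no change point, then $V(s,e]=0$. If it contains only $\eta_k$,
then
\begin{equation}\label{eq:one}
V(s,e]=\kappa_k^2\frac{(\eta_k-s)(e-\eta_k)}{e-s},\qquad
V(s,e]\le\kappa_k^2\min\{\eta_k-s,e-\eta_k\}\le2V(s,e].
\end{equation}
Let $\ell=n/2^{M-1}$, so that $\Delta/2<\ell\le\Delta$. Intervals of the last layer
$\J_M$ have length at most $\ell$, and so contain at most one change point. All
other seeded intervals have length greater than $2\ell-2\ge\ell$.

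\medskip\noindent
\textbf{Step 1: a significant interval $J$ with at most two change points has
$V(J)>\tau/2$.}
By \eqref{eq:gain}, \eqref{eq:rss} and $V\ge0$, every gain on $J$ is at most
$\frac43V(J)+3\zeta$. If $V(J)\le\tau/2$, this is at most
$(\frac23+\frac1{16})\tau<\tau$.

\medskip\noindent
\textbf{Step 2: for $1\le k\le\K$, some significant $J_k\in\J_M$ has both endpoints
within $3\Delta/4$ of $\eta_k$.}
Before rounding, the intervals of $\J_M$ have length $\ell$ and midpoints
$\ell/2,\ell,\dots,n-\ell/2$. As $\Delta\le\eta_k\le n-\Delta$, one midpoint is
within $\ell/4$ of $\eta_k$. Let $J_k$ be the corresponding interval. The distances
from $\eta_k$ to its unrounded endpoints are $x$ and $\ell-x$, with
$\ell/4\le x\le3\ell/4$. Rounding shortens each by less than one, so
\[
V(J_k)\ge\kappa_k^2\,\frac{(x-1)(\ell-x-1)}{\ell}
\ge\kappa^2\Big(\frac{3\ell}{16}-1\Big)\ge\kappa^2\Big(\frac{3\Delta}{32}-1\Big).
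\]
By \eqref{eq:gain} and \eqref{eq:rss}, the gain from splitting $J_k$ at $\eta_k$ is
at least
\[
\tfrac23V(J_k)-3\zeta\ \ge\ \kappa^2\Big(\frac\Delta{16}-\frac23\Big)-\frac\tau{16}
\ >\ \frac{17}{16}\cdot\frac{\kappa^2\Delta}{20}-\frac\tau{16}\ \ge\ \tau ,
\]
where the strict inequality uses $\Delta\ge72$.

\medskip\noindent
\textbf{Step 3: localization.}
For $1\le k\le\K$, say that $t$ \emph{marks} $\eta_k$ if
$\kappa_k^2|t-\eta_k|\le12\zeta$. Let $(s',e']\in\J_M$ be significant, and let $b$
maximize its gain. By Step~1 and \eqref{eq:one}, this interval contains exactly one
change point $\eta_k$, and
\begin{equation}\label{eq:interior}
\kappa_k^2\min\{\eta_k-s',e'-\eta_k\}>\tau/2>12\zeta .
\end{equation}
We claim that $b$ marks $\eta_k$. The gain at $b$ is at least the gain at $\eta_k$,
so \eqref{eq:gain} and \eqref{eq:rss} give
\[
\tfrac23\big(V(s',b]+V(b,e']\big)-2\zeta\le R(s',b]+R(b,e']
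\le R(s',\eta_k]+R(\eta_k,e']\le2\zeta .
\]
Thus $V(s',b]+V(b,e']\le6\zeta$. If $b>\eta_k$, then \eqref{eq:one} applied to
$(s',b]$ gives $\kappa_k^2\min\{\eta_k-s',b-\eta_k\}\le12\zeta$. By
\eqref{eq:interior}, this minimum is $b-\eta_k$, as required. The case $b<\eta_k$
is symmetric.

\medskip\noindent
\textbf{Step 4: induction.}
Let $0$ be the only mark of $\eta_0$, and $n$ the only mark of $\eta_{\K+1}$. A mark
of $\eta_k$ lies within $12\zeta/\kappa^2<\Delta/4$ of $\eta_k$. We prove the
following by induction on $i'-i$: if $s$ marks $\eta_i$ and $e$ marks $\eta_{i'}$,
with $i<i'$, then FRBS on $(s,e]$ records one mark of each of
$\eta_{i+1},\dots,\eta_{i'-1}$ and nothing else. The theorem is the case
$(s,e]=(0,n]$, because $12\zeta\le a_n\Lambda$.

Suppose that $i'=i+1$. A seeded interval $J\subset(s,e]$ can contain only the
change points $\eta_i$ and $\eta_{i+1}$. Take $\beta=\beta^*_{\eta_{i+1}}$ in the
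definition of $V(J)$. The indices $j\le\eta_i$ contribute at most $12\zeta$, as do
the indices $j>\eta_{i+1}$, and the others contribute nothing. Hence
$V(J)\le24\zeta\le\tau/2$. By Step~1, $J$ is not significant, and FRBS stops.

Suppose that $i'>i+1$. Then $J_{i+1}\subset(s,e]$ by Step~2, so the shortest
significant subinterval of $(s,e]$ belongs to $\J_M$. By Step~3, the recorded point
$b$ marks a change point $\eta_k$ with $s<\eta_k<e$, which forces $i\le k\le i'$.
By \eqref{eq:interior}, neither $s$ nor $e$ marks $\eta_k$. Hence $i<k<i'$, and the
induction hypothesis applies to $(s,b]$ and to $(b,e]$.
\end{proof}

\section{Deviation bounds in functional linear regression}\label{app:dev}

\subsection{Large probability event}

For an integer $m\ge1$ and an interval $I$, put
\begin{gather*}
\mu_m=m\lambda_m=\omega m^\gamma,\qquad D_m=mT+\mu_m\Id,\\
A_I=\sum_{j\in I}Z_j\otimes Z_j,\qquad\Gamma_I=A_I-|I|\,T,\qquad
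g_I=\sum_{j\in I}\eps_jZ_j .
\end{gather*}
For $q\le m$ we have
\begin{equation}\label{eq:mono}
D_q\preceq D_m\preceq(m/q)D_q,\qquad\text{and hence}\qquad
\|D_m^{-1/2}h\|\le\|D_q^{-1/2}h\|\quad\text{for all }h .
\end{equation}

\begin{lemma}\label{lem:event}
Let Assumptions~\ref{as:data} and~\ref{as:slope} hold, let $\Lambda\le\Delta$, and
let $z=z_n$ satisfy $z/\Lambda\to\infty$. With probability tending to one, the
following hold for all $I\in\I$, where $m=|I|$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\|D_m^{-1/2}g_I\|^2+\|D_m^{-1/2}\Gamma_I\|_\HS^2\le z$;
\item $A_I+\mu_m\Id\succeq D_m/12$, if $m\ge\Lambda$;
\item $\sum_{j\in I}\eps_j^2\le z$, if $m<\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $n$ so large that $\Lambda\ge3$ and $z\ge2c^2\Lambda$. Since
$1-\gamma=2r\gamma$, Assumption~\ref{as:slope}(ii) gives
\begin{equation}\label{eq:dim}
\tr(D_q^{-1/2}TD_q^{-1/2})=\sum_l\frac{\mathfrak s_l}{q\mathfrak s_l+\omega q^\gamma}
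\le\frac Cq\sum_l\min\{1,(q^\gamma/l)^{2r}\}\le Cq^{\gamma-1}.
\end{equation}
The layer $\J_k$ has fewer than $2^k$ intervals, each of length at most $2n/2^k$,
and $2^M\le4n/\Delta$. The true segments partition $(0,n]$, and each has length at
least $\Delta$. Therefore
\begin{equation}\label{eq:count}
|\F|\le\frac{9n}\Delta,\qquad
\sum_{J\in\F}|J|^\gamma\le\sum_{k=1}^M2^k\Big(\frac{2n}{2^k}\Big)^\gamma
+n\Delta^{\gamma-1}\le C\Lambda .
\end{equation}
The set $\I$ is a union of $2|\F|$ \emph{chains} $I_1\subset\dots\subset I_{|J|}$
with $|I_m|=m$. Each chain consists of the prefixes, or of the suffixes, of one
$J\in\F$. Below, $q$ ranges over $\{1,2,4,\dots\}$.

\medskip\noindent
\textbf{(a)} Fix a chain and $q\le|J|$. By \eqref{eq:mono}, \eqref{eq:dim} and
Lemma~\ref{lem:moments} with $\Phi=D_q^{-1/2}$ and $\Psi=\Id$,
\[
\E\max_{q\le m<2q,\ m\le|J|}
\Big(\|D_m^{-1/2}g_{I_m}\|^2+\|D_m^{-1/2}\Gamma_{I_m}\|_\HS^2\Big)
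\le Cq\cdot q^{\gamma-1}(1+\tr T)\le Cq^\gamma .
\]
The sum over $q\le|J|$ is at most $C|J|^\gamma$. By \eqref{eq:count} and Markov's
inequality, (a) fails with probability at most $C\Lambda/z\to0$.

\medskip\noindent
\textbf{(b)} Call an interval $I'$ of length $q$ \emph{good} if
$\|D_q^{-1/2}\Gamma_{I'}D_q^{-1/2}\|_\HS\le1/2$. By Lemma~\ref{lem:moments} with
$\Phi=\Psi=D_q^{-1/2}$, \eqref{eq:dim} and Markov's inequality, $I'$ fails to be
good with probability at most $Cq^{2\gamma-1}$.

Fix a chain and $q\le|J|/3$. The blocks $I_q$ and $I_{3q}\setminus I_{2q}$ are
separated by $q$ indices. Hence the probability that neither is good is at most
\[
(Cq^{2\gamma-1})^2+\alpha(q)\le Cq^{4\gamma-2}.
\]
Here we used $q\,\alpha^{1/3}(q)\le c$, which holds because $\alpha$ is
nonincreasing. If one of the two blocks, say $I'$, is good, then every $I_m$ with
$3q\le m<6q$ satisfies
\[
A_{I_m}+\mu_m\Id\ \succeq\ A_{I'}+\mu_q\Id\ =\ D_q+\Gamma_{I'}
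\ \succeq\ D_q/2\ \succeq\ D_m/12 .
\]
Each $m\ge\Lambda$ lies in such a range with $q>\Lambda/6$. Sum over these $q$ and
over all chains. Since $n/\Delta=\Lambda\Delta^{-\gamma}\le\Lambda^{1-\gamma}$,
(b) fails with probability at most
\[
C(n/\Delta)\Lambda^{4\gamma-2}\le C\Lambda^{3\gamma-1}.
\]
This tends to zero, because $\gamma<1/3$ and $\Lambda\to\infty$.

\medskip\noindent
\textbf{(c)} In each chain it suffices to treat the longest $I_m$ with $m<\Lambda$.
Its sum of squared errors has mean at most $c^2\Lambda\le z/2$. The variance is at
most $C\Lambda$, by Lemma~\ref{lem:max} applied to $\eps_j^2-\E\eps_j^2$. By
Chebyshev's inequality, (c) fails with probability at most
$C(n/\Delta)\Lambda/z^2\le C(\Lambda/z)^2\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rss}}

\begin{proof}
Suppose that (a)--(c) of Lemma~\ref{lem:event} hold for some $z\ge\Lambda$. Let
$I\in\I$ contain at most two change points, and let $m=|I|$. We show that
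\begin{equation}\label{eq:goal}
|R(I)-V(I)|\le C\big(z+\sqrt{zV(I)}\big).
\end{equation}
The right side is at most $V(I)/3+C_0z$ for a constant $C_0$, so the proposition
follows on taking $z=\zeta/C_0$. Note that $\mu_m\le\omega n^\gamma\le\omega z$.

Cut $I$ at its change points into at most three pieces $P$. Each piece is $I$
itself, or a prefix or suffix of a true segment, so $P\in\I$. On $P$, the difference
$\beta_j^*-\beta_I^*$ takes a constant value $h_P$, and
\[
\|h_P\|\le2B,\qquad\sum_P|P|h_P=0,\qquad\sum_P|P|\lb h_P,Th_P\rb=V(I).
\]
By (a),
\begin{equation}\label{eq:pieces}
\|D_{|P|}^{-1/2}g_P\|+\|D_{|P|}^{-1/2}\Gamma_Ph_P\|\le C\sqrt z .
\end{equation}

\medskip\noindent
\textbf{Step 1: the upper bound on $R(I)$.}
For $j\in P$ we have $y_j-\lb Z_j,\beta_I^*\rb=\eps_j+\lb Z_j,h_P\rb$. Also
$\|D_{|P|}^{1/2}h_P\|^2\le V(I)+Cz$. Expanding the squares and using the
Cauchy--Schwarz inequality with \eqref{eq:pieces}, we obtain
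\begin{equation}\label{eq:oracle}
\Big|\RSS_I(\beta_I^*)-\sum_{j\in I}\eps_j^2-V(I)\Big|
=\Big|\sum_P\lb h_P,2g_P+\Gamma_Ph_P\rb\Big|\le C\big(z+\sqrt{zV(I)}\big).
\end{equation}
The definition of $\widehat\beta_I$ gives
$\RSS_I(\widehat\beta_I)\le\RSS_I(\beta_I^*)+\mu_mB^2$. Together with
\eqref{eq:oracle}, this proves the upper bound in \eqref{eq:goal}.

\medskip\noindent
\textbf{Step 2: the lower bound when $m<\Lambda$.}
Here $V(I)\le m\mathfrak s_1B^2\le Cz$, and (c) gives
$R(I)\ge-\sum_{j\in I}\eps_j^2\ge-z$. Hence $R(I)-V(I)\ge-Cz$.

\medskip\noindent
\textbf{Step 3: the lower bound when $m\ge\Lambda$.}
Put $G=A_I+\mu_m\Id$ and
\[
u=\sum_{j\in I}\big(y_j-\lb Z_j,\beta_I^*\rb\big)Z_j=\sum_P(g_P+\Gamma_Ph_P),
\]
where the second equality uses $\sum_P|P|h_P=0$. By \eqref{eq:mono} and
\eqref{eq:pieces}, $\|D_m^{-1/2}u\|^2\le Cz$. By (b), $G^{-1}\preceq12D_m^{-1}$, so
$\lb u,G^{-1}u\rb\le Cz$. The normal equations say that
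$h=\widehat\beta_I-\beta_I^*$ equals $G^{-1}(u-\mu_m\beta_I^*)$. Using
$A_I\succeq0$ and $G^{-1}\preceq\mu_m^{-1}\Id$, we get
\begin{align*}
\RSS_I(\beta_I^*)-\RSS_I(\widehat\beta_I)
&=2\lb u,h\rb-\lb h,A_Ih\rb\ \le\ 2\lb u,G^{-1}(u-\mu_m\beta_I^*)\rb\\
&\le3\lb u,G^{-1}u\rb+\mu_m^2\lb\beta_I^*,G^{-1}\beta_I^*\rb
\ \le\ Cz+\mu_mB^2\ \le\ Cz .
\end{align*}
Together with \eqref{eq:oracle}, this proves the lower bound in \eqref{eq:goal}.
\end{proof}

\section{Inequalities under \texorpdfstring{$\alpha$}{alpha}-mixing}\label{app:mixing}

Assumption~\ref{as:data} is in force in this section. We use the covariance
inequality of \citet{davydov1968} in the following form. If $U$ is determined by
$\{(X_j,\eps_j)\}_{j\le t}$ and $U'$ by $\{(X_j,\eps_j)\}_{j\ge t+k}$, and both have
finite third moments, then, with an absolute constant $C$,
\begin{equation}\label{eq:davydov}
|\operatorname{Cov}(U,U')|\le C\alpha^{1/3}(k)\|U\|_3\|U'\|_3 .
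\end{equation}
The next lemma is a special case of Rio's maximal inequality
\citep[Chapter~3]{rio2017}. We include his argument, which adapts a method of
Garsia.

\begin{lemma}\label{lem:max}
Let $j_1,\dots,j_p$ be consecutive indices, in increasing or decreasing order. Let
$U_i$ be a centered real function of $(X_{j_i},\eps_{j_i})$ with $\|U_i\|_3\le v$,
and let $S_m=U_1+\dots+U_m$. Then $\E\max_{m\le p}S_m^2\le Cpv^2$.
\end{lemma}

\begin{proof}
Let $S_i^*=\max\{0,S_1,\dots,S_i\}$, with $S_0^*=0$, and let $d_i=S_i^*-S_{i-1}^*$.
Then $d_i$ is a function of $U_1,\dots,U_i$, and $0\le d_i\le|U_i|$. Moreover,
$S_i^*=S_i$ whenever $d_i>0$. Hence
\[
(S_p^*)^2=\sum_id_i(S_i^*+S_{i-1}^*)\le2\sum_id_iS_i=2S_p^*S_p-2\sum_{i<k}d_iU_k .
\]
Since $2S_p^*S_p\le\frac12(S_p^*)^2+2S_p^2$, it follows that
\[
(S_p^*)^2\le4S_p^2-4\sum_{i<k}d_iU_k=4\sum_iU_i^2+4\sum_{i<k}(2U_i-d_i)U_k .
\]
As $U_k$ is centered, \eqref{eq:davydov} gives
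$|\E(2U_i-d_i)U_k|\le Cv^2\alpha^{1/3}(k-i)$. Summing yields
$\E(S_p^*)^2\le Cpv^2$. Apply the same bound to $-U_1,\dots,-U_p$ and add.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $I_1\subset\dots\subset I_p$ be the prefixes, or the suffixes, of an interval of
length $p$. For nonrandom bounded self-adjoint operators $\Phi$ and $\Psi$ on $\hk$,
\[
\E\max_{m\le p}\|\Phi g_{I_m}\|^2\le Cp\tr(\Phi T\Phi),\qquad
\E\max_{m\le p}\|\Phi\Gamma_{I_m}\Psi\|_\HS^2\le Cp\tr(\Phi T\Phi)\tr(\Psi T\Psi).
\]
\end{lemma}

\begin{proof}
Fix an orthonormal basis $\{\phi_l\}$ of $\hk$. The entry
$\lb\phi_l,\Phi\Gamma_{I_m}\Psi\phi_{l'}\rb$ is the sum over $j\in I_m$ of the
products $\lb Z_j,\Phi\phi_l\rb\lb Z_j,\Psi\phi_{l'}\rb$, each centered at its mean.
By H\"older's inequality and Assumption~\ref{as:data}(i), Lemma~\ref{lem:max}
applies to this sum with
\[
v^2=4c^4\lb\phi_l,\Phi T\Phi\phi_l\rb\,\lb\phi_{l'},\Psi T\Psi\phi_{l'}\rb .
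\]
Summing over $l$ and $l'$ gives the second bound. For the first, apply
Lemma~\ref{lem:max} to the centered variables $\eps_j\lb Z_j,\Phi\phi_l\rb$, with
$v^2=c^4\lb\phi_l,\Phi T\Phi\phi_l\rb$, and sum over $l$.
\end{proof}

\end{document}
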